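\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathbf i}
\newcommand{\w}{\mathbf w}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An S-Lemma for Lorentzian Noncommutative Quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

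\begin{abstract}
A quadratic matrix-valued noncommutative polynomial has many homogenizations. We ask what they reveal about the symmetric matrices at which the polynomial is positive semidefinite. For polynomials of Lorentzian signature, such as $x_1^2-x_2^2$, we show that Schur complements of homogenizations give valid inequalities on this nonconvex unbounded set. They generate all other valid inequalities up to an arbitrarily small perturbation, with optimal degree bounds. For scalar coefficients, the new inequalities are indexed by the skew-symmetric points at which the constraint is negative definite. The perturbation cannot be avoided: we exhibit quadratic consequences of $X_1^2\succeq X_2^2$ whose sharp constants are Mahler measures. Hence the consequences of this single inequality do not form a countably generated quadratic module, and no finite matrix size suffices to test them.
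\end{abstract}

\maketitle

\section{Introduction}

By the classical S-lemma, a quadratic function that is nonnegative wherever a strictly feasible quadratic constraint holds is a nonnegative multiple of the constraint plus a sum of squares \cite{PT}. For noncommutative polynomials, global positivity is certified by sums of squares \cite{H,M}, and strict positivity on bounded sets of operators by weighted sums of squares \cite{HM}. Helton, Klep and McCullough obtained exact certificates with optimal degrees for concave constraints \cite{HKM}. Their theorem has recently been extended to rational functions with operator coefficients, again on convex sets \cite{JKV}. Quadratic constraints in nonsymmetric variables are studied in \cite{HKV,IVW,WCM}.

The work closest to ours is that of Guo, Yan and Zhi \cite{GYZ}. For homogeneous quadratic $f$ and $g$ in symmetric variables, they characterize the existence of a completely positive multiplier for $g$ by a test on \emph{compressions} of $g(X)$ and $f(X)$. A test of the same kind appears in \cite[Theorem 4.5]{HKM}. They leave open the uncompressed and the nonhomogeneous problems, and point out that a noncommutative quadratic has more than one homogenization. We ask whether this ambiguity carries information: \emph{which inequalities on the set $g(X)\succeq0$ can be read off from the different homogenizations?} When $g$ has Lorentzian signature, the answer is all of them, up to closure.

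We use the following notation. The variables $x_1,\dots,x_m$, $m\ge2$, are symmetric, and $x_0=1$. The set $\cD_g$ consists of all tuples $X$ of real symmetric matrices, of any size, with $g(X)\succeq0$. Throughout, $f$ has coefficients in $\R^{p\times p}$, and $\w_d$ is the block column with entries $\Id_p\,w$, where $w$ runs over the words of length $|w|\le d$.

Consider first a constraint with scalar coefficients. If its quadratic part has signature $(1,m-1)$, an affine change of variables brings it to the form
\begin{equation}\label{scalar}
g=c+\sum_{i=1}^m\sigma_ix_i^2,\qquad c\in\R,\quad \sigma_1=1,\quad\sigma_2=\dots=\sigma_m=-1.
\end{equation}
For a tuple $T$ of real \emph{skew-symmetric} $n\times n$ matrices with $g(T)\prec0$, define a symmetric quadratic polynomial of size $mn$ by
\[
g_T=-\Big((\Id_nx_i-T_i)\,g(T)^{-1}(\Id_nx_j+T_j)+\sigma_i\delta_{ij}\Id_n\Big)_{i,j=1}^m .
\]

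\begin{theorem}\label{thmA}
Let $g$ be as in \eqref{scalar}, and let $f$ be symmetric of degree at most $2d$, $d\ge1$. The following are equivalent.
\begin{enumerate}[\upshape (1)]
\item $f(X)\succeq0$ for all $X\in\cD_g$.
\item For every $\varepsilon>0$ there are a skew-symmetric tuple $T$ with $g(T)\prec0$ and matrix-valued polynomials $U_0,U_1,U_2$, of degrees at most $d$, $d-1$, $d-1$, such that
\[
f+\varepsilon\,\w_d^T\w_d=U_0^TU_0+U_1^TgU_1+U_2^Tg_TU_2 .
\]
\end{enumerate}
\end{theorem}

This is a special case of a theorem for matrix coefficients. We call
\begin{equation}\label{lor}
g=B_{00}+\sum_{i,j=1}^mB_{ij}x_ix_j,\qquad B_{ij}=B_{ji}^T\in\R^{q\times q},
\end{equation}
\emph{Lorentzian} if $B_{11}\succ0$ and $(B_{ij})_{i,j=2}^m\prec0$. The matrix $\cB=(B_{ij})_{i,j=1}^m$ then has exactly $q$ positive eigenvalues. This is the least number that allows the quadratic part of $g$ to be positive definite somewhere.

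For a symmetric block matrix $\cH=(H_{ij})_{i,j=0}^m$, put $\cH(x)=\sum_{i,j=0}^mH_{ij}x_ix_j$. We call $\cH$ a \emph{homogenization} of the polynomial $\cH(x)$. Let $\phi:\R^{q\times q}\to\R^{(k+n)\times(k+n)}$ be completely positive, and let $\cH$ be a homogenization of $\phi g$, the polynomial obtained by applying $\phi$ to each coefficient. Splitting every block according to $\R^k\oplus\R^n$ and regrouping gives
\begin{equation}\label{split}
\cH=\begin{pmatrix}\cH''&\cG^T\\ \cG&\cH'\end{pmatrix},\qquad \cH'\text{ of size }(m+1)n .
\end{equation}
If $\cH'$ has $n$ positive and $mn$ negative eigenvalues, we call the $k\times k$ quadratic polynomial
\[
r=(\cH/\cH')(x),\qquad \cH/\cH'=\cH''-\cG^T(\cH')^{-1}\cG,
\]
a \emph{reduction of $g$ of order $n$}. The reductions of order $0$ are the polynomials $\phi g$ used in \cite{GYZ}.

\begin{theorem}\label{thmB}
Let $g$ be Lorentzian, and let $f$ be symmetric of degree at most $2d$, $d\ge1$. The following are equivalent.
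\begin{enumerate}[\upshape (1)]
\item $f(X)\succeq0$ for all $X\in\cD_g$.
\item For every $\varepsilon>0$ there are a reduction $r$ of $g$ and a matrix-valued polynomial $U_0$ of degree at most $d$ such that
\[
f+\varepsilon\,\w_d^T\w_d=U_0^TU_0+\w_{d-1}^T\,r\,\w_{d-1}.
\]
\end{enumerate}
\end{theorem}

For $d=1$, condition (2) says that $f+\varepsilon(1+\sum_{i=1}^m x_i^2)\Id_p-r$ is a sum of squares. This is an S-lemma with no compression and no homogeneity assumption on $f$.

Our last theorem shows that neither $\varepsilon$ nor the unbounded order of $r$ can be removed. Let $d\mu$ be normalized arc length on the unit circle.

\begin{theorem}\label{thmC}
Let $g=x_1^2-x_2^2$ and $s,t>0$. The polynomial
\[
f_{s,t}=\begin{pmatrix}2+2s^2+t^2(x_1+x_2)^2&-x_1&-x_1\\-x_1&1+x_1^2&-1\\-x_1&-1&1+x_2^2\end{pmatrix}
\]
is positive semidefinite on $\cD_g$ if and only if
\[
\Lambda(s,t):=\int\log\min\{s,\,t|1+z|\}\,d\mu(z)\ge0 .
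\]
\end{theorem}

By Jensen's formula, the condition says that $st$ is at least the Mahler measure of $t+tz_1+sz_2$. For $s=t$ the threshold is Smyth's constant \cite{Sm}
\[
\exp\Big(\tfrac{3\sqrt3}{4\pi}L(\chi_{-3},2)\Big)=1.3813\ldots
\]
We deduce in Corollary \ref{cor} that the quadratic consequences of $X_1^2\succeq X_2^2$ do not form a semialgebraic set. Failure of semialgebraicity for general noncommutative constraints was found by Alekseev, Netzer and Thom \cite{ANT}. Here it occurs for a single quadratic form in two variables.

\section{Preliminaries}

\subsection{Quadratic forms and complex scalars}
Let $K$ be a Hilbert space. Operators on $K$ act componentwise on $\C^k\otimes K$. For a Hermitian $k\times k$ matrix $A$ and $v\in\C^k\otimes K$, write $A[v]=\langle(A\otimes\Id)v,v\rangle$. A symmetric $f$ of degree at most $2d$ can be written as $f=\w_d^T\cF\w_d$ with $\cF$ real symmetric, and then
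\begin{equation}\label{gram}
\langle f(X)v,v\rangle=\cF\big[(w(X)v)_{|w|\le d}\big].
\end{equation}
A complex Hermitian tuple is a real symmetric tuple of twice the size. Hence condition (1) of Theorem \ref{thmB} extends to Hermitian tuples with $g(X)\succeq0$.

For Lorentzian $g$ we put $B_{0i}=B_{i0}=0$ for $i\ge1$. Since $(B_{ij})_{i,j\ge2}\prec0$, there are $\beta,\beta'>0$ such that, for every $K$,
\begin{equation}\label{beta}
\cB[(y_1,\dots,y_m)]\le\beta\|y_1\|^2-\beta'\sum_{j\ge2}\|y_j\|^2,\qquad y_i\in\C^q\otimes K .
\end{equation}

\subsection{Homogenizations}
Over $\R$ or $\C$, a completely positive map means a map of the form $\phi(B)=\sum_lV_l^*BV_l$, or equivalently a map with positive semidefinite Choi matrix \cite{Ch}. The homogenizations of $\phi g$ are the matrices with
\begin{equation}\label{hom}
H_{00}=\phi(B_{00}),\quad H_{ij}=\phi(B_{ij}),\quad H_{i0}=H_{0i}^*=-H_{0i}\qquad(1\le i,j\le m).
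\end{equation}
The free skew blocks $H_{0i}$ play the role of the $G$-scalings of robust control \cite{FTD}.

\subsection{Schur complements}
The next lemma is a form of the dualization lemma of control theory \cite{SW}.

\begin{lemma}\label{schur}
Let $\cH$ be a Hermitian matrix partitioned as in \eqref{split}, where $\cH'$ is invertible with $n_+$ positive and $n_-$ negative eigenvalues. Let $\cL$ be a subspace whose projection $(a,b)\mapsto a$ is onto, and let $\cL'=\{b:(0,b)\in\cL\}$.
\begin{enumerate}[\upshape (a)]
\item If $\dim\cL'=n_+$ and $\cH'$ is nonnegative on $\cL'$, then for each $a$ there is $(a,b)\in\cL$ with $\cH[(a,b)]\le(\cH/\cH')[a]$.
\item If $\dim\cL'=n_-$ and $\cH'$ is nonpositive on $\cL'$, then for each $a$ there is $(a,b)\in\cL$ with $\cH[(a,b)]\ge(\cH/\cH')[a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cH[(a,b)]=(\cH/\cH')[a]+\cH'[b+(\cH')^{-1}\cG a]$. In case (a), $\cL'$ is a complement of the negative spectral subspace of $\cH'$. The vectors $b$ with $(a,b)\in\cL$ form a coset of $\cL'$, so one of them puts $b+(\cH')^{-1}\cG a$ in that subspace. For (b), apply (a) to $-\cH$.
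\end{proof}

\begin{proposition}\label{sound}
Every reduction of $g$ is positive semidefinite on $\cD_g$.
\end{proposition}

\begin{proof}
Let $X\in\cD_g$ have size $l$, and let $\cL=\{(v,X_1v,\dots,X_mv):v\in\R^{k+n}\otimes\R^l\}$. The form $\cH\otimes\Id_l$ is nonnegative on $\cL$ because $(\phi g)(X)\succeq0$. Also $\dim\cL'=nl$, the number of positive eigenvalues of $\cH'\otimes\Id_l$. Restrict the first component to the space of vectors $a=(v'',X_1v'',\dots,X_mv'')$ with $v''\in\R^k\otimes\R^l$, onto which $\cL$ projects. Lemma \ref{schur}(a) gives $\langle r(X)v'',v''\rangle=(\cH/\cH')[a]\ge0$.
\end{proof}

\section{Approximation of operator models by matrices}

Let $g$ be Lorentzian. A \emph{model} consists of a complex Hilbert space $\cK$, a unitary $U$ and bounded operators $C_0,\dots,C_m$ on $\cK$ such that $C_0=(\Id-U)/2\ii$, $C_1=(\Id+U)/2$, and
\begin{equation}\label{model}
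C_0^*C_i=C_i^*C_0\quad(1\le i\le m),\qquad\sum_{i,j=0}^mB_{ij}\otimes C_i^*C_j\succeq0 .
\end{equation}
Here $\ii=\sqrt{-1}$. Note that $C_0$ and $C_1$ are commuting contractions with $C_1+\ii C_0=\Id$.

A Hermitian tuple with $g(X)\succeq0$ gives the model $C_0=(X_1+\ii)^{-1}$, $C_i=X_iC_0$. In a general model ``$X_1$'' may be unbounded, and it is infinite on $\ker C_0$. We show that models nevertheless satisfy every polynomial inequality valid on $\cD_g$.

\begin{proposition}\label{approx}
Given a model, let $\xi_w$ $(|w|<d)$ and $\gamma_w$ $(|w|\le d)$ be vectors in $\C^p\otimes\cK$ with
\begin{equation}\label{chain}
C_i\xi_w=\gamma_{x_iw}\qquad(0\le i\le m,\ |w|<d).
\end{equation}
If $f=\w_d^T\cF\w_d$ is positive semidefinite on $\cD_g$, then $\cF[\gamma]\ge0$, where $\gamma=(\gamma_w)_w$.
\end{proposition}

We need three lemmas. The first adapts the Weyl--von Neumann construction so that the error is small relative to $C_1$.

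\begin{lemma}\label{compress}
Let $E\subseteq E^+\subseteq\cK$ be finite dimensional, with $C_0C_1$ injective on $E$, and let $\eta>0$. There are subspaces $F\supseteq E$ and $K\supseteq C_0F$ of $\cK$, of the same finite dimension, such that
\[
\dist(C_1e,K)\le\eta\|C_1e\|\quad(e\in F),\qquad\dist(e,K)\le\eta\|e\|\quad(e\in E^+).
\]
\end{lemma}

\begin{proof}
Choose $0<\delta<1$ with $3\delta/(1-\delta)\le\eta$. Let $\Pi$ be the spectral projection of $U$ for the set $\{z:0<\dist(z,\{1,-1\})<\rho\}$. As $\rho\to0$, we have $\Pi\to0$ strongly. So for small $\rho$ the maps $C_0C_1(\Id-\Pi)|_E$ have uniformly bounded left inverses $\ell:\cK\to E$. Fix $\rho$ such that $\|\Pi\ell\|\le\delta$ and $\|\Pi|_{E^+}\|\le\delta$.

Partition the rest of the circle into $\{1\}$, $\{-1\}$ and finitely many arcs. Take the arcs so short that on each of them $|(1+z)-\lambda(1-z)|\le\delta|1+z|$ for some constant $\lambda$. For each piece $\Omega$, let $F_\Omega$ be the image of $E^+$ under the spectral projection of $\Omega$. Put
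\[
F^0=\bigoplus_\Omega F_\Omega,\qquad K^0=F_{\{1\}}\oplus C_0F^0 .
\]
These spaces have the same dimension. Working on each piece separately gives $\dist(C_1e,K^0)\le\delta\|C_1e\|$ for $e\in F^0$. Since $e=C_1e+\ii C_0e$, also $\dist(e,K^0)\le\delta\|e\|$ for $e\in F^0$.

Now define
\[
F=(\Id+\Pi\ell C_0C_1)F^0,\qquad K=(\Id+C_0\Pi\ell C_1)K^0 .
\]
Both operators are within $\delta$ of the identity. Hence $\dim F=\dim K$, and $\dist(y,K)\le\dist(y,K^0)+\delta\|y\|$ for all $y$. For $e\in E$, the first operator sends $(\Id-\Pi)e\in F^0$ to $e$, so $E\subseteq F$. Since $C_0$ and $C_1$ commute, $C_0F\subseteq K$.

If $e\in F$ is the image of $e^0\in F^0$, then $\|C_1e-C_1e^0\|\le\delta\|C_1e^0\|$. Therefore $\dist(C_1e,K)\le3\delta\|C_1e^0\|\le\eta\|C_1e\|$. Finally, for $e\in E^+$, the splitting $e=\Pi e+(\Id-\Pi)e$ gives $\dist(e,K)\le3\delta\|e\|$.
\end{proof}

The second lemma is a known fact about limits of nilpotent operators; see \cite{Hed,Her}. We include a short proof.

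\begin{lemma}\label{nil}
For each $\eta>0$ there are matrices $M\succeq0$ and $J$ of the same size such that $\|M\|=1$, $J$ is nilpotent, and $\|J-M\|\le\eta$.
\end{lemma}

\begin{proof}
Assume $\eta<1$. Let $\psi$ map the unit disc conformally onto the $\eta/2$-neighborhood of $[0,1]$, with $\psi(0)=0$. On the circle, let $\psi_0(z)$ be the point of $[0,1]$ nearest to $\psi(z)$. Let $J$ and $M_0$ be the $\nu\times\nu$ Toeplitz matrices with symbols $\psi$ and $\psi_0$. Then $J$ is strictly triangular, $0\preceq M_0\preceq\Id$, and $\|J-M_0\|\le\eta/2$. As $\nu\to\infty$, $\|J\|\to\|\psi\|_\infty>1$. So $\|M_0\|\ge1-\eta/2$ for large $\nu$, and we take $M=M_0/\|M_0\|$.
\end{proof}

The third lemma removes the part at infinity.

\begin{lemma}\label{complete}
Let $F$ and $K$ be Hilbert spaces of the same finite dimension. Let $Y_0,\dots,Y_m:F\to K$ be linear maps such that each $Y_0^*Y_i$ is Hermitian and, for some $\delta>0$,
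\begin{equation}\label{slack}
\sum_{i,j=0}^mB_{ij}\otimes Y_i^*Y_j\succeq\delta\,\Id_q\otimes\sum_{i=1}^mY_i^*Y_i .
\end{equation}
Let $E\subseteq F$ be a subspace with $(E+\ker Y_1)\cap\ker Y_0=0$. Then there is a Hermitian tuple $X$ on a finite dimensional space containing $K$ such that $g(X)\succeq0$ and $X_iY_0e=Y_ie$ for all $e\in E$, $1\le i\le m$.
\end{lemma}

\begin{proof}
Let $K_1$ be the range of $Y_0$ and $K_2=K\ominus K_1$. Since $Y_0^*Y_i$ is Hermitian, $Y_i$ maps $\ker Y_0$ into $K_2$. For $i=1$ this map is injective, hence bijective. Choose a complement $F_1\supseteq E+\ker Y_1$ of $\ker Y_0$. Identify $F_1$ with $K_1$ by $Y_0$, and $\ker Y_0$ with $K_2$ by $Y_1$. In these coordinates
\[
Y_0(v,\zeta)=(v,0),\qquad Y_i(v,\zeta)=(A_iv,\;D_iv+N_i\zeta)\quad(i\ge1),
\]
with $A_i$ Hermitian and $N_1=\Id$. The coordinate $\zeta$ vanishes on $\ker Y_1$, so $\|\zeta\|$ is bounded by a multiple of $\|Y_1(v,\zeta)\|$. Write $Y$ for the column $(Y_1,\dots,Y_m)$. After decreasing $\delta$, \eqref{slack} gives
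\begin{equation}\label{coercive}
B_{00}[v]+\cB[Y(v,\zeta)]\ge\delta\big(\|Y(v,\zeta)\|^2+\|\zeta\|^2\big)
\end{equation}
for all $v\in\C^q\otimes K_1$ and $\zeta\in\C^q\otimes K_2$.

We next arrange that $N_2,\dots,N_m$ are jointly nilpotent. The function $\lambda\mapsto\cB[(\zeta,\lambda N_2\zeta,\dots,\lambda N_m\zeta)]$ is concave. On $[0,1]$ it is therefore at least $\min\{B_{11}[\zeta],\delta\|\zeta\|^2\}$. Take $\nu\times\nu$ matrices $M,J$ from Lemma \ref{nil} and a unit vector $a$ with $Ma=a$. Replace $K_2$ by $K_2\otimes\C^\nu$, $D_iv$ by $D_iv\otimes a$, and $N_j$ by $N_j\otimes M$ for $j\ge2$, keeping $N_1=\Id$. The new system is the orthogonal sum of the old one and of systems $\zeta\mapsto(\zeta,\lambda N_2\zeta,\dots,\lambda N_m\zeta)$ with $0\le\lambda\le1$. So it satisfies \eqref{coercive} with a smaller $\delta$ that does not depend on $M$ or $\nu$.

Replacing $M$ by $J$ changes $Y(v,\zeta)$ by at most a fixed multiple of $\|J-M\|\,\|\zeta\|$. If $\|J-M\|$ is small, \eqref{coercive} survives with $\delta$ halved. We keep the old notation for this last system. Under the embedding $K_2\to K_2\otimes a$, the maps $Y_i|_{F_1}$ have not changed.

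The nilpotent matrix $J^*$ is similar to matrices of arbitrarily small norm. Hence there is an invertible $S$ on $K_2$ that makes all $SN_j^*S^{-1}$, $j\ge2$, as small as we wish. As $B_{11}\succ0$, we may fix $S$ and $\delta'>0$ with
\[
\cB[(SN_1^*y,\dots,SN_m^*y)]\ge\delta'\|y\|^2,\qquad y\in\C^q\otimes K_2 .
\]
On $K_1\oplus K_2\oplus K_2$ define, for $t>0$,
\[
X_i=\begin{pmatrix}A_i&D_i^*&0\\D_i&0&tN_iS^*\\0&tSN_i^*&0\end{pmatrix}.
\]
With $\zeta=tS^*z$ we have $X_i(v,y,z)=\big(Y_i(v,\zeta)+(D_i^*y,0),\ tSN_i^*y\big)$. In particular $X_iY_0=Y_i$ on $F_1$. The quadratic form of $g(X)$ at $(v,y,z)$ is at least
\[
\delta\big(\|Y(v,\zeta)\|^2+\|\zeta\|^2\big)+\delta't^2\|y\|^2-\kappa\big(\|Y(v,\zeta)\|\,\|y\|+\|y\|^2+t^{-2}\|\zeta\|^2\big),
\]
where $\kappa$ does not depend on $t$. For large $t$ this is nonnegative for all $(v,y,z)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{approx}]
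Let $E$ be the span of the components of the $\xi_w$. We first reduce to the case where $C_0C_1$ is injective on $E$. Take a space with orthonormal basis $e_{w,a}$, where $|w|<d$ and $1\le a\le p$. Let $L_ie_{w,a}=e_{x_iw,a}$, read as $0$ if $|x_iw|=d$. Put
\[
\hat X_1=t\,\Id+L_1+L_1^*,\qquad \hat X_j=L_j+L_j^*\quad(j\ge2),\qquad \hat v=(e_{1,a})_a .
\]
For large $t$, $g(\hat X)\succ0$ and $\hat X_1$ is invertible. By triangularity, the components of the vectors $w(\hat X)\hat v$, $|w|<d$, are linearly independent. Form the direct sum of the given model with the model of $\hat X$, using in the second summand the vectors $\delta w(\hat X)\hat v$ for $\gamma_w$ and $\delta(\hat X_1+\ii)w(\hat X)\hat v$ for $\xi_w$. This achieves injectivity for every $\delta>0$, and changes $\cF[\gamma]$ by $O(\delta^2)$.

Let $E^+$ be spanned by $E$ and the components of the $\gamma_w$. Fix $\theta>1$ and apply Lemma \ref{compress} with a small $\eta<1$. Let $P$ be the orthogonal projection onto $K$ and $Q=\Id-P$. Since $QC_0=0$ on $F$, \eqref{model} and \eqref{beta} give, for $e\in\C^q\otimes F$,
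\[
B_{00}[C_0e]+\cB[(PC_ie)_i]\ge-\cB[(QC_ie)_i]\ge-\frac{\beta\eta^2}{1-\eta^2}\|PC_1e\|^2 .
\]
Put $\theta_0=1$, $\theta_1=\theta$, $\theta_j=\theta^{-1}$ for $j\ge2$, and $Y_i=\theta_iPC_i|_F$. This scaling leaves the terms with $B_{00}$, $B_{1j}$ and $B_{j1}$, $j\ge2$, unchanged. It adds to the left side the quantity
\[
(\theta^2-1)B_{11}[PC_1e]+(\theta^{-2}-1)(B_{ij})_{i,j\ge2}[(PC_je)_{j\ge2}],
\]
which is positive definite in $(PC_ie)_{i\ge1}$. Thus \eqref{slack} holds when $\eta$ is small enough. The maps $Y_0^*Y_i$ are Hermitian because $C_0F\subseteq K$.

As $\eta<1$, we have $\ker Y_1\subseteq\ker C_1$. Suppose $e\in E$, $e'\in\ker Y_1$ and $C_0(e+e')=0$. Then $C_0C_1e=0$, so $e=0$, and then $e'=(C_1+\ii C_0)e'=0$. So Lemma \ref{complete} applies. It gives $X$ with $g(X)\succeq0$ and $X_i\gamma_w=\theta_iP\gamma_{x_iw}$ for $|w|<d$.

For $|w|<d$ we have $P\gamma_w=\gamma_w$. Hence $w(X)\gamma_1=\theta_wP\gamma_w$ for $|w|\le d$, where $\theta_w$ is the product of the $\theta_i$ over the letters of $w$. By \eqref{gram}, $\cF[(\theta_wP\gamma_w)_w]\ge0$. Let $\eta\to0$ and then $\theta\to1$.
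\end{proof}

\section{S-lemma for Lorentzian matrix-valued polynomials}\label{secB}

We use separation and a GNS construction, as in \cite{HM,HMP,GYZ}. The words are formed from the operators of a model instead of the variables $x_i$. A dimension count then forces the inertia required of a reduction.

\begin{proof}[Proof of Theorem \ref{thmB}]
Proposition \ref{sound} gives (2)$\Rightarrow$(1). Assume (1), fix $\varepsilon>0$, and let $k$ be the number of rows of $\w_{d-1}$. We work over $\C$ until the last step. Call a Hermitian matrix $\cA$ of size $(m+1)k$ \emph{admissible} if
\[
\w_{d-1}^T\,\cA(x)\,\w_{d-1}=f+\varepsilon\,\w_d^T\w_d .
\]
Its $p\times p$ blocks are indexed by pairs $(i,w)$ with $0\le i\le m$ and $|w|<d$. Choosing one factorization $x_iw$ of each word of length at most $d$, and padding with zeros, turns $\cF+\varepsilon\Id$ into an admissible matrix $\cA_0$.

\smallskip
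\emph{Step 1: a sequence of linear matrix inequalities.}
Consider reduced words $\omega$ in the letters $u,u^{-1},c_2,\dots,c_m$, where the only relations are $uu^{-1}=u^{-1}u=1$. For $N\ge1$, let $W$ be the set of those of length at most $N$, and let
\[
W^+=W\cup uW\cup c_2W\cup\dots\cup c_mW .
\]
Each of the $m|W|$ pairs $\{\omega,u\omega\}$, $\{\omega,c_j\omega\}$ with $\omega\in W$ consists of a nonempty word of $W^+$ and the word obtained by deleting its first letter. Every nonempty word of $W^+$ arises exactly once in this way. Hence
\begin{equation}\label{count}
|W^+|=m|W|+1 .
\end{equation}
Let $Z$ and $Z^+$ be the spaces of $\C^k$-valued functions on $W$ and $W^+$. Define an injective map $R=(R_0,\dots,R_m):Z^+\to Z^{m+1}$ by
\begin{gather*}
(R_0\zeta)(\omega)=\frac{\zeta(\omega)-\zeta(u\omega)}{2\ii},\qquad(R_1\zeta)(\omega)=\frac{\zeta(\omega)+\zeta(u\omega)}2,\\
(R_j\zeta)(\omega)=\zeta(c_j\omega)\quad(j\ge2).
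\end{gather*}
Write $Z=\C^k\oplus\C^n$, where the first summand is the value at the empty word. Let $\pi:Z^{m+1}\to(\C^k)^{m+1}$ be the corresponding projection. Consider the inequality
\begin{equation}\label{lmi}
R^*(\pi^*\cA\pi-\cH)R\succ0 .
\end{equation}
The unknowns are an admissible $\cA$, a completely positive map $\phi$ into the operators on $Z$, and a homogenization $\cH$ of $\phi g$.

\smallskip
\emph{Step 2: \eqref{lmi} is solvable for some $N$.}
Suppose not. For each $N$, the possible left sides form a convex set that misses the open cone of positive definite matrices. So there is a nonzero $\Gamma\succeq0$ with
\[
\tr\big(\Gamma R^*(\pi^*\cA\pi-\cH)R\big)\le0
\]
for all choices of the unknowns. The matrices $\cH$ form a cone, so
\begin{equation}\label{sep}
\tr(\Gamma R^*\cH R)\ge0,\qquad\tr(\Gamma R^*\pi^*\cA\pi R)\le0 .
\end{equation}

Choose a Hilbert space $\cK_N$ and $\zeta\in Z^+\otimes\cK_N$ with $\tr(\Gamma A)=A[\zeta]$ for all Hermitian $A$. The components of $\zeta$ are vectors $\zeta(\omega,\alpha)\in\cK_N$, with $\omega\in W^+$ and $1\le\alpha\le k$. Extend $\zeta$ linearly to formal combinations $e$ of the symbols $(\omega,\alpha)$, and let words act on such combinations by left multiplication. For $e$ supported on $W$ put
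\[
Y_0e=\frac{\zeta(e)-\zeta(ue)}{2\ii},\qquad Y_1e=\frac{\zeta(e)+\zeta(ue)}2,\qquad Y_je=\zeta(c_je)\quad(j\ge2).
\]
The first inequality in \eqref{sep} reads $\sum_{i,j}\tr(H_{ij}^TY_i^*Y_j)\ge0$. In \eqref{hom}, take first $\phi=0$ with arbitrary skew-Hermitian $H_{0i}$, and then $\phi(B)=V^*BV$ with $H_{0i}=0$. We obtain
\begin{equation}\label{trunc}
Y_0^*Y_i=Y_i^*Y_0,\qquad\sum_{i,j=0}^mB_{ij}\otimes Y_i^*Y_j\succeq0 .
\end{equation}
By \eqref{trunc} and \eqref{beta}, there is $\kappa\ge1$, depending only on $g$, such that
\[
\|\zeta(ue)\|^2=\|Y_0e\|^2+\|Y_1e\|^2=\|\zeta(e)\|^2,\qquad\|\zeta(c_je)\|\le\kappa\|\zeta(e)\| .
\]
Consequently $\|\zeta(\omega,\alpha)\|\le\kappa^{|\omega|}\|\zeta(1,\alpha)\|$ for $\omega\in W^+$. As $\zeta\ne0$, we may normalize so that $\sum_\alpha\|\zeta(1,\alpha)\|^2=1$.

Along a subsequence $N\to\infty$, all inner products of the vectors $\zeta(\omega,\alpha)$ converge. The limit is a positive semidefinite form on the span of all symbols $(\omega,\alpha)$. Let $\cK$ be the associated Hilbert space. Multiplication by $c_j$ induces a bounded operator $C_j$. Multiplication by $u$ induces an isometry $U$, which is unitary because $u$ is invertible. By \eqref{trunc}, we have a model.

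Group the classes of the $k$ symbols $(1,\alpha)$ into vectors $\xi_w\in\C^p\otimes\cK$, $|w|<d$. They are not all zero, and \eqref{sep} gives
\[
\cA[(C_i\xi_w)_{i,w}]\le0\quad\text{for every admissible }\cA .
\]
If $x_iw=x_jw'$, adding any multiple of the form $\|v_{i,w}-v_{j,w'}\|^2$ to $\cA$ preserves admissibility. Hence $C_i\xi_w=C_j\xi_{w'}$, and \eqref{chain} defines vectors $\gamma_w$ unambiguously. They are not all zero, since $\xi_w=\gamma_{x_1w}+\ii\gamma_w$. Taking $\cA=\cA_0$ gives $\cF[\gamma]\le-\varepsilon\|\gamma\|^2<0$. This contradicts Proposition \ref{approx}.

\smallskip
\emph{Step 3: a solution of \eqref{lmi} gives a reduction.}
The inequality is strict, so we may add a small positive multiple of $B\mapsto\tr(B)\Id$ to $\phi$ and assume $\phi(B_{11})\succ0$. Let $\cL$ be the range of $R$. By \eqref{count}, $\dim\cL=m(k+n)+k$. The values of an element of $Z^+$ at $1,u,c_2,\dots,c_m$ are arbitrary, so $\pi$ maps $\cL$ onto $(\C^k)^{m+1}$. Therefore $\cL'=\cL\cap\ker\pi$ has dimension $mn$.

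By \eqref{lmi}, $\cH'$ is negative definite on $\cL'$. It also has a positive definite principal block of size $n$, taken from $\phi(B_{11})$. Thus $\cH'$ has exactly $n$ positive and $mn$ negative eigenvalues. For each $a$, Lemma \ref{schur}(b) and \eqref{lmi} give $(a,b)\in\cL$ with
\[
\cA[a]\ge\cH[(a,b)]\ge(\cH/\cH')[a].
\]
So $\cA\succeq\cH/\cH'$.

\smallskip
\emph{Step 4: real coefficients.}
Let $\iota$ be the complex matrix of the map $\R^{k+2n}\to\C^{k+n}$, $(a,b,b')\mapsto(a,b+\ii b')$. Replace each $H_{ij}$ by the entrywise real part $\re(\iota^*H_{ij}\iota)$. The result is a real homogenization of $\tilde\phi g$, where $\tilde\phi(B)=\re(\iota^*\phi(B)\iota)$. The map $\tilde\phi$ is completely positive, because $\re(V^*BV)=V_1^TBV_1+V_2^TBV_2$ for real $B$ and $V=V_1+\ii V_2$ with $V_1,V_2$ real. It also satisfies $\tilde\phi(B_{11})\succ0$.

The new lower corner is $\cH'$ regarded as a real form, so it has $2n$ positive and $2mn$ negative eigenvalues. The new Schur complement is $\re(\cH/\cH')$. Hence $r=(\re(\cH/\cH'))(x)$ is a reduction of $g$. The matrix $\re\cA$ is admissible, and $\re\cA-\re(\cH/\cH')\succeq0$. Factoring this difference gives $U_0$.
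\end{proof}

\section{S-lemma for scalar quadrics}

\begin{proof}[Proof of Theorem \ref{thmA}]
For $g$ as in \eqref{scalar} we have $\phi g=\Phi g$ with $\Phi=\phi(1)$. The reductions produced in Section \ref{secB} have $\Phi\succ0$ and positive order. Apply the same invertible substitution $(a,b)\mapsto(a,S_1a+S_2b)$ in all $m+1$ blocks. This changes neither $\cH/\cH'$ nor the inertia of $\cH'$. We may therefore assume $\Phi=\Phi''\oplus\Id_n$ with $\Phi''\succeq0$. Write
\[
H_{0i}=\begin{pmatrix}*&-\tau_i^T\\\tau_i&\sigma_iT_i\end{pmatrix},\qquad T_i^T=-T_i .
\]
The block $(\sigma_i\delta_{ij}\Id_n)_{i,j\ge1}$ of $\cH'$ has $n$ positive and $(m-1)n$ negative eigenvalues. Its Schur complement in $\cH'$ is $c\,\Id_n+\sum_i\sigma_iT_i^2=g(T)$. So the inertia condition on $\cH'$ is exactly $g(T)\prec0$, and block inversion gives
\[
(\cH')^{-1}[(y_0,\dots,y_m)]=g(T)^{-1}\Big[y_0-\sum_{i=1}^mT_iy_i\Big]+\sum_{i=1}^m\sigma_i\|y_i\|^2 .
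\]
The matrix $\cG$ sends the column $(\Id_kx_i)_{i=0}^m$ to $(\sum_i\tau_ix_i,-\tau_1,\dots,-\tau_m)$. Let $\tau$ be the column of the $\tau_i$. Then
\[
r=\Phi''g+\tau^Tg_T\,\tau .
\]
Theorem \ref{thmB} now gives (1)$\Rightarrow$(2), with $U_1=(\Phi'')^{1/2}\w_{d-1}$ and $U_2=\tau\w_{d-1}$. Taking $\Phi''=0$ and $\tau=\Id_{mn}$ shows that every $g_T$ is a reduction. So (2)$\Rightarrow$(1) follows from Proposition \ref{sound}.
\end{proof}

\begin{example}
Let $g=x_1^2-x_2^2-1$, $n=1$ and $T=0$. Then
\[
g_T=\begin{pmatrix}x_1^2-1&x_1x_2\\x_2x_1&x_2^2+1\end{pmatrix}
\]
is positive semidefinite on $\cD_g$. No completely positive multiplier certifies this. Indeed, suppose $\Phi\succeq0$ and $g_T-\Phi g\succeq0$ on $\R^2$. Letting $x_1\to\infty$ gives $\Phi\preceq\operatorname{diag}(1,0)$, and the point $x=0$ forces equality. But then $g_T-\Phi g$ has determinant $-2$ at $x=(2,1)$.
\end{example}

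\section{Sharpness of the S-lemma}

\subsection{Proof of Theorem \ref{thmC}}
The quadratic form of $f_{s,t}(X)$ at $(v,a,b)$ is
\begin{equation}\label{form}
\begin{split}
(2+2s^2)\|v\|^2&+\|X_1a\|^2+\|X_2b\|^2\\
&+t^2\|(X_1+X_2)v\|^2+\|a-b\|^2-2\langle v,X_1(a+b)\rangle .
\end{split}
\end{equation}
Put $\Lambda=\Lambda(s,t)$ and $\varrho(z)=\min\{s,t|1+z|\}$. We use basic properties of outer functions and Szeg\H{o}'s theorem \cite{Ga}. The latter says that the infimum of $\int|h_1|^2\varrho\,d\mu$ over polynomials $h_1$ with $h_1(0)=1$ is $e^\Lambda$. We also use von Neumann's inequality $\|\Psi(C)\|\le\|\Psi\|_\infty$, valid for bounded analytic matrix functions $\Psi$ on the disc and $\|C\|<1$ \cite{Pa}.

\smallskip
\emph{Sufficiency.} Let $\Lambda\ge0$, and let $\psi$ be the outer function with $|\psi|=e^{-\Lambda}\varrho$ on the circle and $\psi(0)=1$. Its Taylor coefficients are real, since $\varrho(\bar z)=\varrho(z)$. The outer function $\psi_1=\psi/(1+z)$ is bounded by $t$. Put $\psi_2=(1-\psi)/z$. On the circle,
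\[
|1+\psi|^2+|\psi_2|^2=2+2|\psi|^2\le2+2s^2 .
\]
Let $X\in\cD_g$. Moving the eigenvalues of $X_1$ slightly away from $0$, we may assume $X_1^2\succ X_2^2$. Then $C=X_2X_1^{-1}$ has norm less than $1$. Every $C^lX_1$ is symmetric, and hence so is $\psi(C)X_1$. Therefore
\begin{align*}
\langle v,X_1(a+b)\rangle&=\langle v,(1+\psi)(C)X_1a+\psi_2(C)X_2b\rangle\\
&\qquad-\langle\psi_1(C)(X_1+X_2)v,a-b\rangle\\
&\le\sqrt{2+2s^2}\,\|v\|\sqrt{\|X_1a\|^2+\|X_2b\|^2}+t\|(X_1+X_2)v\|\,\|a-b\| .
\end{align*}
By the arithmetic--geometric mean inequality, \eqref{form} is nonnegative.

\smallskip
\emph{Necessity.} Let $\Lambda<0$. Choose a polynomial $h_1$ with $h_1(0)=1$ and $\int|h_1|^2\varrho\,d\mu<1$. Averaging it with $\overline{h_1(\bar z)}$, we may assume that its coefficients are real. Put $h=h_1^2$. For bounded functions $a,b$ on the circle and positive weights $\omega_1,\omega_2$, define
\begin{align*}
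\Theta=\int\Big(&\frac{(2+2s^2)|h|^2}{\omega_1}+(|a|^2+|b|^2)\omega_1\\
&+\frac{t^2|(1+z)h|^2}{\omega_2}+|a-b-1|^2\omega_2-2\re\big(h(a+b)\big)\Big)d\mu-2 .
\end{align*}
Where $s\le t|1+z|$, define $a$ and $b$ almost everywhere by $a-b=1$ and $a+b=\bar h/(s|h|)$. Elsewhere put $a=b=0$. Each weight occurs in an expression $P^2/\omega+Q^2\omega$ with $P,Q\ge0$ bounded. The choice $\omega=(P+\delta)/(Q+\delta)$ makes this at most $2PQ+\delta(P+Q)$. With these weights,
\[
\Theta\le2\int|h|\varrho\,d\mu-2+O(\delta).
\]
Fix $\delta>0$ such that $\Theta<0$. The weights are now bounded above and away from zero. Keeping them fixed, replace $a$ and $b$ by Fourier partial sums for which still $\Theta<0$. These are Laurent polynomials with real coefficients, say in $z^{-l}\R[z]$.

Let $V=z^{-l}\R[z]/z\R[z]$. For $i=1,2$, let $V_i$ be the Euclidean space obtained by giving $V$ the quotient norm from $L^2(\omega_i\,d\mu)$. Multiplication by $z$ induces a contraction $S_i$ of $V_i$. The identity map $J:V_2\to V_1$ satisfies $JS_2=S_1J$. On $V_1\oplus V_2$ put
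\[
X_1=\begin{pmatrix}0&J\\J^T&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&JS_2\\(JS_2)^T&0\end{pmatrix}.
\]
Then $X_1^2-X_2^2=J(\Id-S_2S_2^T)J^T\oplus J^T(\Id-S_1^TS_1)J\succeq0$.

The real functional $\varphi\mapsto\int\varphi h\,d\mu$ vanishes on $z\R[z]$, so it is represented by some $v\in V_1$. The vector $(X_1+X_2)v\in V_2$ represents $\varphi\mapsto\int\varphi(1+z)h\,d\mu$. By the Cauchy--Schwarz inequality,
\[
\|v\|^2\le\int\frac{|h|^2}{\omega_1}\,d\mu,\qquad\|(X_1+X_2)v\|^2\le\int\frac{|(1+z)h|^2}{\omega_2}\,d\mu .
\]
Evaluate \eqref{form} at $v$ and the classes $[a],[b+1]\in V_2$. We have $X_2[b+1]=[zb]\in V_1$ and
\[
\langle v,X_1([a]+[b+1])\rangle=\int h(a+b)\,d\mu+1 .
\]
A quotient norm is at most the norm of any representative. So the value of \eqref{form} is at most $\Theta<0$.\qed

\subsection{Consequences for certificates}
The \emph{quadratic module} generated by a set of symmetric matrix-valued polynomials consists of the finite sums of terms $V^TV$ and $V^ThV$, with $h$ in the set and $V$ a matrix-valued polynomial.

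\begin{corollary}\label{cor}
Let $g=x_1^2-x_2^2$.
\begin{enumerate}[\upshape (1)]
\item The cone of $3\times3$ quadratic polynomials that are positive semidefinite on $\cD_g$ is not semialgebraic. In particular, it has no semidefinite representation.
\item For every $l$, some $f_{s,t}$ is positive semidefinite at all points of $\cD_g$ of size at most $l$, but not on $\cD_g$.
\item In Theorems \ref{thmA} and \ref{thmB} one cannot take $\varepsilon=0$. Nor can one bound the size of $T$, or the order of $r$, in terms of $g$, $p$ and $d$.
\item The polynomials that are positive semidefinite on $\cD_g$ do not form a countably generated quadratic module.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Sigma=\{(s,t):s,t>0,\ \Lambda(s,t)\ge0\}$. We have $\Lambda(\rho t,t)=\log t+\Lambda(\rho,1)$. So $\Sigma$ contains the arc of boundary points
\[
(\rho\,\tau(\rho),\tau(\rho)),\qquad\tau(\rho)=e^{-\Lambda(\rho,1)},\quad0<\rho<2 .
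\]
Differentiating under the integral sign gives
\[
-\rho\,\frac{\tau'(\rho)}{\tau(\rho)}=\mu\{z:|1+z|>\rho\}=\frac2\pi\arccos\frac\rho2 .
\]
Thus $\tau$ is real analytic. It is not algebraic, since otherwise $\arccos$ would be.

Let $\Sigma'\subseteq\Sigma$ be semialgebraic. Its points on the arc are not interior to $\Sigma'$, so they lie in the zero set of one nonzero polynomial $P(s,t)$. The analytic function $P(\rho\tau(\rho),\tau(\rho))$ is not identically zero. Hence $\Sigma'$ contains at most countably many points of the arc. It follows that $\Sigma$ is not a countable union of semialgebraic sets.

By Theorem \ref{thmC}, this proves (1). By the Tarski--Seidenberg theorem \cite{BCR}, each of the following conditions on $(s,t)$ is semialgebraic:
\begin{itemize}
\item $f_{s,t}$ is positive semidefinite at all points of $\cD_g$ of size at most $l$;
\item for every $\varepsilon>0$, it has a certificate of order at most $n$;
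\item it has a certificate of order $n$ with $\varepsilon=0$;
\item it has a representation using a fixed finite set of generators, with a fixed number of terms of fixed sizes and degrees.
\end{itemize}
If (2), (3) or (4) failed, $\Sigma$ would be a countable union of sets defined by such conditions.
\end{proof}

\subsection*{Some discussions}
For fixed $N$, the search for a certificate in \eqref{lmi} is a semidefinite feasibility problem. The inertia condition in the definition of a reduction need not be imposed, since it follows from \eqref{count}. Step 2 shows that this sequence of problems is complete, while the proof of Corollary \ref{cor} shows that no single member suffices for $g=x_1^2-x_2^2$. We have no estimate of $N$ in terms of $\varepsilon$.

Our results concern Lorentzian constraints only. For $q>1$ we have also assumed that $g$ has no linear term. This was used in the scaling $(x_1,x_j)\mapsto(\theta x_1,\theta^{-1}x_j)$, and we do not know whether the assumption can be dropped.

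\end{document}
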